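\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}

\title{\textbf{The Minimax Power Loss of Detector-Agnostic Post Hoc Attribution of a Gaussian Mean Change}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a change-point has been located in a multivariate series, one may ask whether a given block of coordinates took part in the change. Ouerfelli, Arlot, Bleakley and Pamphile give a test, GTST, that is valid after every detector whose error is at most $\delta$ with probability $1-\alpha_0$. We determine how much power this guarantee must cost. Consider one change-point away from the ends of a series of length $n$, a scalar Gaussian block with known variance, and a fixed level and signal-to-noise ratio. As $\alpha_0$ and $\delta/n$ tend to zero, the minimax power loss against the oracle test is asymptotic to $K_0\alpha_0+K_1(\delta/n)^{2/3}$, with both constants in closed form. The optimum is attained by total variation denoising of the CUSUM path. GTST with the Gaussian local test loses at least order $(\delta/n)^{1/2}$, whatever its admissible grid step. For arbitrary distributions and sufficiently spaced change-points, a randomly shifted grid has finite-sample level. With a fixed kernel, it also has a power guarantee with exponent $2/3$, up to a logarithmic factor.
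\end{abstract}

\section{Introduction}

A change-point detector reports when a multivariate series changed. The attribution problem is to decide which coordinates changed at that time. The obvious approach is a two-sample test across the estimated change-point. Its level is not guaranteed, because the split was chosen with the data being tested.

Ouerfelli, Arlot, Bleakley and Pamphile \cite{OABP} solve this problem while knowing a single fact about the detector: with probability $1-\alpha_0$, its error is at most $\delta$. Their grid-based two-sample test (GTST) rejects when a level-$\alpha_1$ test rejects at all grid positions compatible with the estimate. Its level is $\alpha_0+\alpha_1$, by an argument related to that of Berger and Boos \cite{BB}. They present the freedom to use any accurate detector as a main feature of their framework, and they leave the analysis of power open. How close can a test with this guarantee come to the oracle test, which knows the change-point?

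Other work on inference after detection makes either stronger or weaker assumptions. Conditional methods \cite{JFW} use the exact form of the detection algorithm. TUNE \cite{TUNE} is valid after any algorithm, and tests whether detected change-points are real. For attribution, the recent ARM procedure \cite{ARM} is also valid after any algorithm. It maximizes a rank statistic over candidate splits, so it does not benefit from an accurate detector, and its power result is consistency against fixed alternatives. Optimal rates for detecting and locating Gaussian mean changes are known \cite{VFLR}, but they do not address validity after someone else's detector.

In general post-selection inference, Berk et al.\ \cite{Berk} use an adversarial selection rule to show that simultaneous protection can be necessary. Zrnic and Fithian \cite{ZF} restrict the protection to plausible selections. Both ideas appear below. In our problem one must also optimize over the statistic being protected, and this changes the rate. We know of no earlier lower bound on the power lost under a localization guarantee alone.

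In this paper we prove three results.
\begin{enumerate}
\item For one change-point and a scalar Gaussian block, we find the minimax power loss up to a factor $1+o(1)$ (Theorem~\ref{thm:main}). It has order $\alpha_0+(\delta/n)^{2/3}$. This loss occurs even when the detector happens to be exactly right. The second term equals the effect of discarding order $\delta^{2/3}n^{1/3}$ observations, so an uncertainty of one time step costs order $n^{1/3}$ of them. Its constant comes from the energy of total variation denoising of Brownian motion, which we show to be $12^{1/3}\pi^2/\Gamma(1/3)^4$ per unit length.
\item In the same model, GTST with the Gaussian local test loses at least order $(\delta/n)^{1/2}$ for every grid step allowed in \cite{OABP} (Theorem~\ref{thm:gtst}). Thus its dependence on $\delta$ can be improved, while the cost of $\alpha_0$ cannot be avoided.
\item For arbitrary distributions and several change-points, a coarser and randomly shifted grid keeps the level $\alpha_0+\alpha_1$ and needs at most two local tests. For linear tests and fixed-kernel MMD tests, it has a finite-sample power guarantee with exponent $2/3$, up to a logarithmic factor in the MMD case (Theorem~\ref{thm:grid}).
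\end{enumerate}
The lower bounds concern tests that are valid after \emph{every} accurate detector. They do not limit methods tailored to one specified detector.

\paragraph{Outline.} Section~\ref{sec:background} defines the problem, states the main theorem and collects the tools. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:methods} describes and analyzes the two new procedures, and Section~\ref{sec:conclusion} lists open questions. The lemmas are proved in Appendix~\ref{app}.

\section{Background}\label{sec:background}

\subsection{Definition of parameters}

Let $X_1,\dots,X_n$ be independent observations and let $\bZ=(Z_1,\dots,Z_n)$ be their projections on the block under study. Until Section~\ref{sec:grid}, the series $(X_t)$ has one change-point $\tau^\star\in\ii{1,n-1}$, and
\[
Z_t\sim\mathcal N(\mu_1,1)\quad(t\le\tau^\star),\qquad Z_t\sim\mathcal N(\mu_2,1)\quad(t>\tau^\star).
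\]
The null hypothesis $H_0:\mu_1=\mu_2$ says that the change does not affect this block. We write $\Prob_0$ and $\E_0$ when $\mu_1=\mu_2=0$. For $t\in\ii{1,n-1}$, define
\[
N_t:=\frac{t(n-t)}{n},\qquad C_t:=\sum_{s\le t}(\bar Z-Z_s),\qquad T_t:=\frac{C_t}{\sqrt{N_t}},
\]
where $\bar Z$ is the overall mean. Thus $(C_t)$ is the CUSUM path and $T_t$ is the two-sample $z$-statistic for the split $t$. All ranges of splits are intersected with $\ii{1,n-1}$.

We fix a level $\alpha\in(0,1)$, a signal-to-noise ratio $\theta>0$, and a lower bound $x\in(0,1/2)$ on the relative length of the two segments. Set
\[
J_n:=\mathbb Z\cap[xn,(1-x)n],\qquad N:=x(1-x)n .
\]
The alternatives considered satisfy $\tau^\star\in J_n$ and $\sqrt{N_{\tau^\star}}\,|\mu_2-\mu_1|=\theta$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z:=\Phi^{-1}(1-\alpha/2)$. Put $\psi^\star_t:=\one\{|T_t|>z\}$. The oracle test $\psi^\star_{\tau^\star}$ has power
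\[
\beta(\theta):=\Phi(\theta-z)+\Phi(-\theta-z).
\]
Finally, set
\[
g(u):=e^{-\theta^2/2}\cosh(\theta u),\qquad L_t:=g(T_t),\qquad k:=g(z),\qquad k':=g'(z).
\]
Then $k'/k=\theta\tanh(\theta z)$ and $2\varphi(z)k'=\theta\beta'(\theta)$.

\subsection{Assumptions related to change-point detection}

Let $\delta\ge1$ be an integer and $0\le\alpha_0<\alpha$. For one change-point, Assumption~1 of \cite{OABP} reads as follows.

\begin{assumption}[Localization]\label{ass}
The estimate $\hat\tau$ satisfies $\Prob(|\hat\tau-\tau^\star|\le\delta)\ge1-\alpha_0$.
\end{assumption}

The dependence between $\hat\tau$ and $\bZ$ is otherwise arbitrary. A \emph{post hoc test} is a family $\psi=(\psi_t)$ of measurable maps $\psi_t:\mathbb R^n\to[0,1]$. It rejects with probability $\psi_{\hat\tau}(\bZ)$. We call it \emph{$(\delta,\alpha_0)$-valid} if $\E\,\psi_{\hat\tau}(\bZ)\le\alpha$ under $H_0$, for every $\tau^\star$ and every $\hat\tau$ satisfying Assumption~\ref{ass}. For $\tau^\star$ more than $\delta$ from the ends, this is the guarantee proved for GTST in \cite[Theorem~3]{OABP}, with $\alpha_1=\alpha-\alpha_0$. Our lower bound uses validity only for $\tau^\star\in J_n$.

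\subsection{The minimax power loss}

We evaluate power when the actual localization error is at most an integer $r\in\ii{0,\delta}$:
\[
\Loss_r(\psi,\tau):=\beta(\theta)-\inf\ \E\Big[\min_{|t-\tau|\le r}\psi_t(\bZ)\Big].
\]
The infimum is over the alternatives with $\tau^\star=\tau$. The case $r=0$ is that of a detector that is exactly right, although the test does not know it. Define
\[
R_n(\delta,\alpha_0,r):=\inf_{\psi\ (\delta,\alpha_0)\text{-valid}}\ \max_{\tau\in J_n}\Loss_r(\psi,\tau),
\qquad
\gamma:=\frac{12^{1/3}\pi^2}{\Gamma(1/3)^4}=0.4387\ldots
\]

\begin{theorem}\label{thm:main}
Fix $\alpha$, $\theta$ and $x$. Let $n\to\infty$ with $1\le\delta=o(n)$, $0\le r\le\delta$ and $\alpha_0\to0$. Then
\[
R_n(\delta,\alpha_0,r)=(1+o(1))\left[k\alpha_0+\gamma\,\theta\beta'(\theta)\left(\frac{\delta+r}{N\,\theta\tanh(\theta z)}\right)^{2/3}\right].
\]
\end{theorem}

The radius $\delta$ may stay bounded, and $\alpha_0$ may be zero. The theorem follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, which treat $r=0$, and from the next lemma.

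\begin{lemma}\label{lem:reduction}
We have $R_n(\delta,\alpha_0,r)=R_n(\delta+r,\alpha_0,0)$.
\end{lemma}
See Appendix~\ref{app:reduction} for the proof.

\begin{remark}[Meaning of the two terms]
The constant $k$ is the derivative of the oracle power with respect to $\alpha$. Hence $k\alpha_0$ is the cost of testing at level $\alpha-\alpha_0$, and the splitting of the level in \cite{OABP} is asymptotically optimal. Discarding a small fraction $q$ of both samples costs the oracle about $\theta\beta'(\theta)q/2$. The second term therefore corresponds to order $\delta^{2/3}n^{1/3}$ lost observations.
\end{remark}

Our starting point is a form of the Neyman--Pearson lemma. Take $\tau^\star=t$ and the two alternatives whose overall mean is zero. Their densities with respect to $\Prob_0$ are $\exp(\pm\theta T_t-\theta^2/2)$, with average $L_t$. Since $\psi_t^\star=\one\{L_t>k\}$,
\begin{equation}\label{eq:NP}
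\Loss_0(\psi,t)\ \ge\ \beta(\theta)-\E_0[L_t\psi_t]
=\E_0\big[|L_t-k|\,|\psi^\star_t-\psi_t|\big]+k(\alpha-\E_0\psi_t).
\end{equation}
Equality holds if $\psi_t$ is even and is unchanged when a constant is added to all observations.

\subsection{Total variation denoising of the CUSUM path}

Let $f$ be a function on a bounded interval, either continuous or a step function with steps of equal length. Write $\TV$ for the total variation inside the interval. For $\lambda>0$, define
\[
\cE_\lambda(f):=\inf_h\Big\{\frac12\int(h-f)^2+\lambda\TV(h)\Big\},\qquad
\cI_\lambda(f):=\inf_{0\le\chi\le1}\Big\{\int(f_+-f\chi)+\lambda\TV(\chi)\Big\}.
\]
The first is the Rudin--Osher--Fatemi energy \cite{ROF}. It satisfies $\cE_\lambda(af+b)=a^2\cE_{\lambda/a}(f)$ for $a>0$. The second charges $|f|$ for disagreeing with the sign of $f$, and $\lambda$ for each change of decision. The following facts are classical; see \cite{Ch} for the first.

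\begin{lemma}\label{lem:coarea}\leavevmode
\begin{enumerate}
\item $\cE_\lambda(f)=\int_{\mathbb R}\cI_\lambda(f-u)\,du$, and the integrand vanishes outside $[\min f,\max f]$.
\item The map $f\mapsto\cE_\lambda(f)^{1/2}$ is $1$-Lipschitz in $L^2$.
\item For a step function $f$, the minimizer $h$ is unique and constant on each step. It takes values in $[\min f,\max f]$, and adding a constant to $f$ adds the same constant to $h$.
\end{enumerate}
\end{lemma}

The next lemma is the source of the constant $\gamma$.

\begin{lemma}\label{lem:gamma}
For a standard Brownian motion $W$, we have $\E\,\cE_1(W|_{[0,A]})=\gamma A+O(\sqrt A)$.
\end{lemma}
See Appendices~\ref{app:coarea} and~\ref{app:gamma} for the proofs. Related functionals, whose dual taut string follows Brownian motion, are studied in \cite{LS,Du}. Here the string follows \emph{integrated} Brownian motion.

We work from now on in the regime of Theorem~\ref{thm:main}, with
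\[
\varepsilon:=\frac\delta n,\qquad H:=\lceil\sqrt{n\delta}\,\rceil,\qquad w:=\varepsilon^{1/5},\qquad
\lambda:=\frac{k\delta}{k'}=\frac{\delta}{\theta\tanh(\theta z)}.
\]
Implied constants may depend on $\alpha,\theta,x$, and all estimates are uniform in $\tau\in J_n$. Note that $\delta\ll n\varepsilon^{2/3}\ll H\ll n$.

\begin{lemma}\label{lem:local}
Let $\tau\in J_n$. The following hold under $\Prob_0$.
\begin{enumerate}
\item For $|t-\tau|\le2H$ we can write $C_t/\sqrt{N_\tau}=G+Y_t$, where $G$ is a linear form in $\bZ$ with variance $1+O(\sqrt\varepsilon)$, independent of $(Y_t)$. The variable $\omega:=\max_t|Y_t|$ satisfies $\E_0\omega^p=O(\varepsilon^{p/4})$ for each fixed $p\ge1$. In particular,
\begin{equation}\label{eq:tail}
\E_0\big[(1+\omega^2)\one\{\omega>w\}\big]=O(\varepsilon^2).
\end{equation}
\item Let $s\in\{1,2\delta\}$, $M=\lfloor H/s\rfloor$ and $\nu\asymp\delta\sqrt n$. Let $f$ equal $C_{\tau+(j-1)s}+d_j$ on $[(j-1)s,js)$ for $1\le j\le M$, where the $d_j$ are deterministic and $\max_j|d_j|=O(\sqrt\delta)$. Then
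\[
\E_0\,\cE_\nu(f)=(\gamma+o(1))\,\nu^{2/3}Ms .
\]
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:local} for the proof.

\section{Lower bounds}\label{sec:lower}

\subsection{Arbitrary post hoc procedures}

\subsubsection{Description of the construction}

A detector that respects its error bound can still choose, between $\tau^\star-\delta$ and $\tau^\star+\delta$, the split at which the test is more likely to reject. A valid test must therefore give up some level whenever its decision varies with the split. By \eqref{eq:NP}, it also loses power whenever it disagrees with $\psi^\star_t$. Near the critical value, $t\mapsto T_t$ oscillates like a Brownian path, so the two costs cannot both be avoided. The proof identifies their smallest sum with the functional $\cI_\lambda$.

\subsubsection{Theoretical analysis}

\begin{theorem}\label{thm:lower}
In the regime of Theorem~\ref{thm:main}, every sequence of $(\delta,\alpha_0)$-valid tests satisfies
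\[
\max_{\tau\in J_n}\Loss_0(\psi,\tau)\ge(1-o(1))\big[k\alpha_0+2\varphi(z)k'\gamma\,(\lambda/N)^{2/3}\big].
\]
\end{theorem}

\begin{proof}
Call the left side $D$. The right side tends to zero, so by passing to subsequences we may assume $D\to0$. Let
\[
\tau=\lceil xn\rceil,\qquad M=\lfloor H/(2\delta)\rfloor,\qquad t_j=\tau+2\delta(j-1)\quad(1\le j\le M).
\]
For large $n$, all $t_j$ lie in $J_n$ and $M\ge2$.

\medskip\noindent\textbf{Step 1: the level constraint.} We show that
\begin{equation}\label{eq:pair}
\E_0\max(\psi_{t_j},\psi_{t_{j+1}})\le\alpha':=\alpha-(1-o(1))\alpha_0\qquad(1\le j<M).
\end{equation}
The exact detector gives $\E_0\psi_t\le\alpha$. Hence \eqref{eq:NP} gives $\E_0[|L_t-k|\,|\psi_t^\star-\psi_t|]\le D$ for $t\in J_n$. The law of $L_t$ is fixed and has no atom, so $\psi_t-\psi^\star_t\to0$ in probability, uniformly in $t\in J_n$.

Let $t^\circ=\lfloor n/2\rfloor$. For $s\le t$, the correlation of $T_s$ and $T_t$ is $\sqrt{s(n-t)/(t(n-s))}$. It tends to $1$ for the pair $(t_j,t_{j+1})$ and to $\sqrt{x/(1-x)}<1$ for $(t_j,t^\circ)$. Thus, for each fixed $\xi\in(0,1)$, the event
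\[
\psi_{t^\circ}-\max(\psi_{t_j},\psi_{t_{j+1}})\ge1-\xi
\]
has probability bounded away from zero, uniformly in $j$. For large $n$ it contains an event $F$, determined by $\bZ$, of probability exactly $\alpha_0$.

Take $\tau^\star=t_j+\delta$. On $F$, let $\hat\tau=t^\circ$. Off $F$, let $\hat\tau$ maximize $\psi_t(\bZ)$ over $t\in\{t_j,t_{j+1}\}$. This detector satisfies Assumption~\ref{ass}. Validity gives $\E_0\max(\psi_{t_j},\psi_{t_{j+1}})+(1-\xi)\alpha_0\le\alpha$. Since $\xi$ is arbitrary, \eqref{eq:pair} follows.

\medskip\noindent\textbf{Step 2: summation over the splits.} We have
\[
\sum_{j<M}\max(\psi_{t_j},\psi_{t_{j+1}})+\frac{\psi_{t_1}+\psi_{t_M}}2
=\sum_{j\le M}\psi_{t_j}+\frac12\sum_{j<M}|\psi_{t_{j+1}}-\psi_{t_j}|.
\]
By \eqref{eq:pair}, the left side has expectation at most $M\alpha'$. Summing \eqref{eq:NP} over the $t_j$ gives
\begin{equation}\label{eq:sum}
MD\ge Mk(\alpha-\alpha')+\E_0\,\Xi,
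\end{equation}
where
\[
\Xi:=\min_{\chi\in[0,1]^M}\Big\{\sum_{j\le M}|L_{t_j}-k|\,|\psi^\star_{t_j}-\chi_j|+\frac k2\sum_{j<M}|\chi_{j+1}-\chi_j|\Big\}\ge0.
\]

\medskip\noindent\textbf{Step 3: behavior near the critical value.} Take $G$ and $(Y_t)$ from Lemma~\ref{lem:local}. Put
\[
u:=z-G,\qquad f_j:=Y_{t_j}-z\big(\sqrt{N_{t_j}/N_\tau}-1\big)=Y_{t_j}+O(\sqrt\varepsilon).
\]
Then $T_{t_j}-z=\sqrt{N_\tau/N_{t_j}}\,(f_j-u)$. Let $f$ be the step function with values $f_1,\dots,f_M$ on steps of length $2\delta$.

Suppose that $\omega\le w$ and $|u|\le2w$. For large $n$, we then have $|f_j|\le2w$ and $T_{t_j}=z+O(w)$. Hence $\psi^\star_{t_j}=\one\{f_j>u\}$ and
\[
|L_{t_j}-k|\,|\psi^\star_{t_j}-\chi_j|\ge(1-o(1))\,k'\big[(f_j-u)_+-(f_j-u)\chi_j\big].
\]
Since $k/2=k'\lambda/(2\delta)$, it follows that
\[
\Xi\ge(1-o(1))\frac{k'}{2\delta}\,\cI_\lambda(f-u).
\]
The variable $u$ is independent of $(f,\omega)$, and its density on $[-2w,2w]$ is $\varphi(z)+o(1)$. Moreover, $\Xi$ is even in $\bZ$ and $G$ is odd, so the region $|G+z|\le2w$ contributes as much as $|G-z|\le2w$. Integrating over $u$ with Lemma~\ref{lem:coarea}, we obtain
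\[
\E_0\,\Xi\ge(2-o(1))\,\varphi(z)\frac{k'}{2\delta}\,\E_0\big[\cE_\lambda(f)\one\{\omega\le w\}\big].
\]
We have $\cE_\lambda(f)\le\frac12\int f^2=O(\delta M(\omega^2+\varepsilon))$. By \eqref{eq:tail}, removing the indicator changes the expectation by $O(\delta M\varepsilon^2)$.

Finally, $\sqrt{N_\tau}(f_j+G)=C_{t_j}+d_j$ with $d_j=O(H/\sqrt n)=O(\sqrt\delta)$. Lemma~\ref{lem:local}, with $\nu=\lambda\sqrt{N_\tau}$ and $N_\tau\sim N$, gives
\[
\E_0\,\cE_\lambda(f)=(\gamma+o(1))\frac{\nu^{2/3}}{N_\tau}\,2\delta M=(\gamma+o(1))(\lambda/N)^{2/3}\,2\delta M .
\]
Substituting into \eqref{eq:sum} proves the theorem.
\end{proof}

\begin{remark}[Access to the other coordinates]
The detectors used for the lower bound are functions of $(\tau^\star,\bZ)$. They can be realized as statistics. Let $X_t=(V_t,Z_t)$, with $(V_t)$ independent of $\bZ$. Let $V_t$ be uniform on a set $A\subset[0,1]$ up to time $\tau^\star$, and uniform on $[0,1]\setminus A$ afterwards. For a given $A$, the change-point is a function of the series.

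The same example shows that Theorem~\ref{thm:main} is unchanged if tests may use the whole series, with level and loss taken over all laws of the other coordinates. Cut $[0,1]$ into $2K$ equal intervals and let $A$ be a uniformly chosen half of them. Given that the $V_t$ fall in distinct intervals, these form a uniform $n$-tuple of distinct intervals. So, as $K\to\infty$, the law of $(V_t)$ averaged over $A$ tends in total variation to the uniform law on $[0,1]^n$. Integrating a valid test against that law gives a test of $\bZ$ alone. Its loss is no larger, and it has level $\alpha$ after all the detectors used above.
\end{remark}

\begin{remark}[Tests that ignore the estimate]
By Step~1, a test with vanishing loss is close to $\psi^\star_t$ for every $t\in J_n$. A test that does not depend on $\hat\tau$, such as that of \cite{ARM}, therefore has a loss bounded away from zero.
\end{remark}

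\subsection{The grid-based two-sample test}

For one change-point and a grid step $\eta\in\ii{1,2\delta}$, GTST compares the samples indexed by $\ii{1,b}$ and $\ii{b+\eta,n}$ for
\[
b\in\{b',b'+\eta,\dots,b''\},\qquad b'=\lfloor(\hat\tau-\delta)/\eta\rfloor\eta,\qquad b''=b'+\lceil2\delta/\eta\rceil\eta .
\]
It omits pairs that are too short for the spacing bound, here $xn$, and rejects if all remaining local tests reject.

\begin{theorem}\label{thm:gtst}
Let the local test be the two-sided $z$-test at a level $\alpha_1\le\alpha$, and let $1\le\delta=o(n)$. There is $c=c(\alpha,\theta)>0$ such that, for large $n$ and every $\eta\in\ii{1,2\delta}$,
\[
\Loss_0(\mathrm{GTST},\lfloor n/2\rfloor)\ge c\sqrt{\delta/n}.
\]
\end{theorem}

\begin{proof}
Take $\hat\tau=\tau^\star=\lfloor n/2\rfloor$ and $\mu_2>\mu_1$. Since $x<1/2$, no pair is omitted for large $n$. Let $T'$ and $T''$ be the $z$-statistics at $b'$ and $b''$. Both have variance $1$. They have correlation $1-O(\varepsilon)$ with $T_{\tau^\star}$, hence mean $\theta+O(\varepsilon)$.

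At least $2\delta$ observations have indices in $(b',b'']$. Their coefficients are nonnegative in $T'$, and negative of order $n^{-1/2}$ in $T''$. Thus $\mathrm{Var}(T'-T'')\asymp\varepsilon$. The Gaussian variables $U=(T'+T'')/2$ and $V=(T'-T'')/2$ are independent. Rejection requires $\min(|T'|,|T''|)=\big||U|-|V|\big|>z$. The power is therefore at most
\[
\Prob(|U|>z)-\Prob(z<|U|\le z+\sqrt\varepsilon)\,\Prob(|V|\ge\sqrt\varepsilon)+\Prob(|V|>z).
\]
The first term is $\beta(\theta)+O(\varepsilon)$, the product is at least a constant times $\sqrt\varepsilon$, and the last term is $O(\varepsilon)$.
\end{proof}

\section{Methods (post hoc procedures)}\label{sec:methods}

\subsection{Denoised CUSUM test}

\subsubsection{Method description}

The lower bound suggests thresholding a denoised version of the CUSUM path. Algorithm~\ref{alg:tv} denoises on blocks of length $H$ and averages over their position, as in cycle spinning \cite{CD}. Its calibration is a case of locally simultaneous inference \cite{ZF}. The critical values do not depend on the data.

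\begin{algorithm}[htbp]
\caption{Denoised CUSUM test}\label{alg:tv}
\textbf{Input:} $\bZ$, estimate $\hat\tau$, radius $\delta$, level $\alpha_1=\alpha-\alpha_0$, penalty $\nu=\lambda\sqrt N$.\\
\textbf{Output:} Test decision.
\begin{enumerate}
\item For each $a\in\ii{0,H-1}$, cut $\ii{1,n-1}$ into blocks, starting a new block at each integer congruent to $a$ modulo $H$. On each block, replace $(C_t)$ by the minimizer of
\[
\frac12\sum_t(h_t-C_t)^2+\nu\sum_t|h_{t+1}-h_t|.
\]
\item Let $(\widetilde C_t)$ be the average of these $H$ sequences.
\item Let $q_s$ be the $(1-\alpha_1)$-quantile of $\max_{|t-s|\le\delta}|\widetilde C_t|$ under $\Prob_0$.
\item Reject if $|\widetilde C_{\hat\tau}|>\max_{|s-\hat\tau|\le\delta}q_s$.
\end{enumerate}
\end{algorithm}

\subsubsection{Theoretical analysis}

\begin{theorem}\label{thm:upper}
The test $\psi$ of Algorithm~\ref{alg:tv} is $(\delta,\alpha_0)$-valid for every $n$. In the regime of Theorem~\ref{thm:main},
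\[
\max_{\tau\in J_n}\Loss_0(\psi,\tau)\le(1+o(1))\big[k\alpha_0+2\varphi(z)k'\gamma\,(\lambda/N)^{2/3}\big].
\]
\end{theorem}

\begin{proof}
If $|\hat\tau-\tau^\star|\le\delta$, rejection implies $\max_{|t-\tau^\star|\le\delta}|\widetilde C_t|>q_{\tau^\star}$. Under $H_0$ this has probability at most $\alpha_1$, because $(C_t)$ does not depend on the common mean. This proves validity.

Fix $\tau\in J_n$. Equality holds in \eqref{eq:NP}, and we bound its two terms. Let $\tau'$ maximize $q_s$ over $|s-\tau|\le\delta$, and put $c=q_{\tau'}/\sqrt{N_\tau}$. For large $n$, every block containing a point within $2\delta$ of $\tau$ has length $H$ and lies within $2H$ of $\tau$. By Lemmas~\ref{lem:coarea} and~\ref{lem:local},
\[
\widetilde C_t/\sqrt{N_\tau}=G+S_t\qquad(|t-\tau|\le2\delta),
\]
where $S_t$ is a function of $(Y_s)$ and $|S_t|\le\omega$. Define
\[
\Delta:=Y_\tau-S_\tau,\qquad V:=\sum_{t=\tau'-\delta}^{\tau'+\delta-1}|S_{t+1}-S_t| .
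\]

\medskip\noindent\textbf{Step 1: the energy.} Let $h$ be the denoised path on one block $I$ of length $H$. The increments of $(C_t)$ are exchangeable, so the joint law of $h-C$ and of the increments of $h$ is the same on all such blocks. As $a$ varies, $\tau$ takes each position in its block once. By convexity,
\[
\E_0(\widetilde C_\tau-C_\tau)^2\le\frac1H\,\E_0\sum_{t\in I}(h_t-C_t)^2 .
\]
Likewise, a pair $(t,t+1)$ takes each position inside a block once, and straddles two blocks once. In the last case the jump is at most the range of $C$ over the two blocks, whose mean is $O(\sqrt H)$. Hence
\[
\E_0|\widetilde C_{t+1}-\widetilde C_t|\le\frac1H\big(\E_0\TV(h)+O(\sqrt H)\big).
\]
We have $N_\tau\ge N$ and $\nu^{2/3}=o(H)$. Lemma~\ref{lem:local} now gives
\begin{equation}\label{eq:energy}
\frac12\E_0\Delta^2+\frac\lambda{2\delta}\E_0V
\le\frac{\E_0\,\cE_\nu(C|_I)+O(\nu\sqrt H)}{NH}
=(\gamma+o(1))(\lambda/N)^{2/3}.
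\end{equation}
In particular, $\E_0V=O(\varepsilon^{2/3})$.

\medskip\noindent\textbf{Step 2: the unused level.} Let $p$ be the density of $G$ and let $\bar F(u)=\Prob_0(G>u)$. Let $S^-\le S_\tau\le S^+$ be the minimum and maximum of $S_t$ over $|t-\tau'|\le\delta$. The variable $\max_{|t-\tau'|\le\delta}|G+S_t|$ has a continuous law, so it exceeds $c$ with probability exactly $\alpha_1$. Therefore
\[
\E_0\psi_\tau=\E_0\big[\bar F(c-S_\tau)+\bar F(c+S_\tau)\big]\le\alpha_1\le\E_0\big[\bar F(c-S^+)+\bar F(c+S^-)\big].
\]
The derivative of $p$ is bounded and $S^+-S^-\le V$. By \eqref{eq:tail}, the two outer terms differ by at most $(p(c)+O(w))\E_0V+O(\varepsilon^2)$. By Taylor's formula, the left one is $2\bar F(c)+O(\E_0\omega^2)$. Hence $2\bar F(c)=\alpha_1+O(\sqrt\varepsilon)$, and we obtain
\begin{equation}\label{eq:slack}
c=z+O(\alpha_0+\sqrt\varepsilon),\qquad
\alpha-\E_0\psi_\tau\le\alpha_0+(\varphi(z)+o(1))\E_0V+O(\varepsilon^2).
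\end{equation}

\medskip\noindent\textbf{Step 3: disagreement with the oracle.} We have $\psi_\tau=\one\{|T_\tau-\Delta|>c\}$. Condition on $(Y_t)$, with $\omega\le w$. The tests $\psi_\tau$ and $\psi^\star_\tau$ differ only if $T_\tau$ lies between $z$ and $c+\Delta$, or between $-z$ and $-c+\Delta$. On these intervals the conditional density of $T_\tau$ is $\varphi(z)+o(1)$, and $|L_\tau-k|=(k'+o(1))\big||T_\tau|-z\big|$. The conditional mean of $|L_\tau-k|\,|\psi^\star_\tau-\psi_\tau|$ is thus at most
\[
(1+o(1))\varphi(z)k'\,\frac{(c-z+\Delta)^2+(c-z-\Delta)^2}{2}=(1+o(1))\varphi(z)k'\big(\Delta^2+(c-z)^2\big).
\]
The event $\omega>w$ contributes $O(\varepsilon)$, by Cauchy--Schwarz and \eqref{eq:tail}. With \eqref{eq:NP}, \eqref{eq:slack} and $k=k'\lambda/\delta$, we get
\[
\Loss_0(\psi,\tau)\le k\alpha_0+(2+o(1))\varphi(z)k'\Big(\frac12\E_0\Delta^2+\frac\lambda{2\delta}\E_0V\Big)+O(\alpha_0^2+\varepsilon).
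\]
The result follows from \eqref{eq:energy}.
\end{proof}

\begin{remark}[Unknown signal strength]
The test depends on $\theta$ only through its penalty. Since \eqref{eq:energy} bounds both $\E_0\Delta^2$ and $\E_0V$, the same test loses $O(\alpha_0+\varepsilon^{2/3})$ at every other fixed signal-to-noise ratio.
\end{remark}

\subsection{Shifted-grid two-sample test}\label{sec:grid}

\subsubsection{Method description}

We now return to the general model of \cite{OABP}. The $Z_t$ are independent, take values in any measurable space, and are identically distributed between change-points, of which there may be several. Let $\tau^\star$ be the change-point under study, and let $P$ and $Q$ be the laws of $Z_t$ on its two sides. The null hypothesis is $P=Q$. Assumption~\ref{ass} for the corresponding estimate $\hat\tau$ follows from Assumptions~1 and~2 of \cite{OABP}, by their Lemma~1.

Let $T^{\mathcal Z}_{\alpha_1}$ be a level-$\alpha_1$ test for two independent i.i.d.\ samples of size $m$, possibly using a random seed. Write $\beta_m(P,Q)$ for its power. Algorithm~\ref{alg:grid} keeps the intersection rule of GTST, but uses a grid step larger than $2\delta$ and a random origin. Shifting a grid to avoid its boundaries is an old device \cite{HM}.

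\begin{algorithm}[htbp]
\caption{Shifted-grid two-sample test}\label{alg:grid}
\textbf{Input:} $\bZ$, estimate $\hat\tau$, integers $4\delta\le\eta\le m$, test $T^{\mathcal Z}_{\alpha_1}$.\\
\textbf{Output:} Test decision.
\begin{enumerate}
\item Independently of each other and of $(\bZ,\hat\tau)$, draw a uniform $a\in\ii{0,\eta-1}$, two uniform permutations $\pi^-,\pi^+$ of the residues modulo $m$, and one seed.
\item For $b\equiv a\pmod\eta$, call $\ii{b,b+\eta-1}$ a cell. Associate with it the index sets
\[
S_b^-=\ii{b-2\delta-m+1,\ b-2\delta},\qquad S_b^+=\ii{b+\eta+2\delta,\ b+\eta+2\delta+m-1}.
\]
\item For each of the one or two cells meeting $\ii{\hat\tau-\delta,\hat\tau+\delta}$, run $T^{\mathcal Z}_{\alpha_1}$ on these samples, placing $Z_t$ in position $\pi^\pm(t\bmod m)$. A test that needs indices outside $\ii{1,n}$ does not reject.
\item Reject if all tests that were run reject.
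\end{enumerate}
\end{algorithm}

\subsubsection{Theoretical analysis}

Say that a test has \emph{type $(d,B)$} if, given its seed, its decision is a function of $B$ events $\{F_i\ge0\}$, where each $F_i$ is a sum of functions of at most $d$ observations. The two-sided $z$-test has type $(1,2)$. The MMD test \cite{Gretton}, with a kernel fixed in advance, has type $(2,1)$ with a deterministic threshold and type $(2,B)$ with $B$ random permutations.

\begin{theorem}\label{thm:grid}
Suppose that Assumption~\ref{ass} holds and that both segments adjacent to $\tau^\star$ have length at least $m+2\eta$. Then Algorithm~\ref{alg:grid} has level $\alpha_0+\alpha_1$. If moreover $m\ge64\delta$ and $\eta=\lceil\delta^{2/3}m^{1/3}\rceil$, then for all $P$ and $Q$ its power is at least
\[
\beta_m(P,Q)-\alpha_0-
\begin{cases}
3B\,(\delta/m)^{2/3}&\text{for a test of type }(1,B),\\[2pt]
cB\,(\delta/m)^{2/3}\log^{c}(m/\delta)&\text{for a test of type }(2,B),
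\end{cases}
\]
where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Call a cell \emph{near} if it meets $\ii{\tau^\star-2\delta,\tau^\star+2\delta}$. For a near cell, $\tau^\star-2\delta-\eta<b\le\tau^\star+2\delta$. Hence $S_b^-$ and $S_b^+$ lie in the two segments adjacent to $\tau^\star$. The near cells depend only on $a$. When $|\hat\tau-\tau^\star|\le\delta$, all tested cells are near, and one of them contains $\tau^\star$. The test on that cell has level $\alpha_1$, which proves the first claim.

There are two near cells with probability $4\delta/\eta$, and one otherwise. Passing from the first to the second replaces $\eta$ entries of each sample, at uniformly random positions, by independent copies. Let $s$ be the probability that such a replacement changes the decision. Each test rejects with probability $\beta_m(P,Q)$, so both reject with probability $\beta_m(P,Q)-s/2$. The power is thus at least
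\begin{equation}\label{eq:gridpower}
\beta_m(P,Q)-\alpha_0-2\delta s/\eta .
\end{equation}

We bound $s$ by the grouping argument of Peres \cite{Peres}. The average sensitivity of a Boolean function on $\{\pm1\}^K$ is the mean number of coordinates whose flip changes its value, at a uniform point. Let $A_d(K)$ be its maximum over signs of polynomials of degree at most $d$. It is classical that $A_1(K)\le\sqrt K$. Kane \cite[Theorem~2]{Kane} proved that $A_2(K)\le c'\sqrt K\log^{c'}(2K)$ for an absolute constant $c'$.

Put $K=\lfloor m/\eta\rfloor$. Choose at random $K$ disjoint groups, each with $\eta$ positions from each sample. Draw two independent copies of the pair of samples. For $y\in\{\pm1\}^K$, fill group $i$ from the copy designated by $y_i$, and the remaining positions from the first copy. Given the groups, the copies and the seed, each of the $B$ statistics is a polynomial of degree at most $d$ in $y$. Flipping a uniform coordinate of a uniform $y$ performs exactly the replacement defining $s$. Hence $s\le BA_d(K)/K$.

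Finally, $K\ge m/(2\eta)$ gives
\[
\frac{2\delta}{\eta\sqrt K}\le\frac{2\sqrt2\,\delta}{\sqrt{\eta m}}\le3(\delta/m)^{2/3}.
\]
Both bounds now follow from \eqref{eq:gridpower}.
\end{proof}

\begin{remark}[Comparison with the oracle]
The benchmark $\beta_m(P,Q)$ is the power of the oracle that uses $m$ observations on each side. The theorem asks for $2\eta$ more on each side, a fraction of order $(\delta/m)^{2/3}$. A recent preprint \cite{OpenAI} states the bound $A_d(K)\le8d\sqrt K$. That bound would remove the logarithm; we do not rely on it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For one change-point and a scalar Gaussian block, validity after every accurate detector costs power of order $\alpha_0+(\delta/n)^{2/3}$. The denoised CUSUM test attains the optimal constants. GTST with the Gaussian local test has a loss of larger order in $\delta/n$. Any improvement on Theorem~\ref{thm:main} must use more information about the detector, or about the other coordinates, than a localization bound.

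Several questions remain. We have not found the sharp constant for multivariate blocks, or for several change-points, where three boundaries are uncertain at once. We have not proved a matching lower bound for each pair $(P,Q)$ in Theorem~\ref{thm:grid}. It would also be useful to know the weakest structural assumption on the detector under which the exponent $2/3$ can be raised.

\appendix
\section{Proofs of the Technical Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Let $\psi$ be $(\delta,\alpha_0)$-valid and put $\psi^-_t=\min_{|s-t|\le r}\psi_s$. Then $\Loss_0(\psi^-,\tau)=\Loss_r(\psi,\tau)$. Given a detector $\hat\tau$ of radius $\delta+r$, let $\hat\tau'$ be the point within $r$ of $\hat\tau$ that is closest to $\tau^\star$. It has radius $\delta$, and $\psi^-_{\hat\tau}\le\psi_{\hat\tau'}$. So $\psi^-$ is $(\delta+r,\alpha_0)$-valid.

Conversely, let $\psi$ be $(\delta+r,\alpha_0)$-valid and put $\psi^+_t=\max_{|s-t|\le r}\psi_s$. Then $\Loss_r(\psi^+,\tau)\le\Loss_0(\psi,\tau)$. If $\hat\tau$ has radius $\delta$, a point attaining the maximum in $\psi^+_{\hat\tau}$ is a detector of radius $\delta+r$. So $\psi^+$ is $(\delta,\alpha_0)$-valid. \qed

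\subsection{Proof of Lemma~\ref{lem:coarea}}\label{app:coarea}

For fixed $h$, the map $f\mapsto(\frac12\|f-h\|_2^2+\lambda\TV(h))^{1/2}$ is $1$-Lipschitz. Taking the infimum gives point~2.

Let $f$ be a step function with values $f_1,\dots,f_M$. By rescaling, assume that the steps have length $1$. Averaging $h$ or $\chi$ over each step does not increase the objective, so both problems are finite-dimensional. Point~3 follows from strict convexity, truncation and translation invariance.

At the minimizer $h$, the first-order conditions give numbers $p_j\in[-1,1]$, with $p_0=p_M=0$, such that
\[
f_j-h_j=\lambda(p_{j-1}-p_j),\qquad p_j(h_{j+1}-h_j)=|h_{j+1}-h_j|.
\]
Summation by parts yields $\sum_j(f_j-h_j)\chi_j\le\lambda\TV(\chi)$ for every real vector $\chi$. Equality holds for constant $\chi$, for $\chi=h$ and for $\chi=\one\{h>u\}$. Hence
\[
\cI_\lambda(f-u)=\sum_j\big[(f_j-u)_+-(h_j-u)_+\big],
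\]
with the infimum attained at $\chi=\one\{h>u\}$. Since $\sum f_j=\sum h_j$, this vanishes outside $[\min f,\max f]$. Its integral over $u$ is
\[
\frac12\sum_j(f_j^2-h_j^2)=\frac12\sum_j(f_j-h_j)^2+\sum_j(f_j-h_j)h_j=\cE_\lambda(f).
\]
Point~1 for continuous $f$ follows by uniform approximation. \qed

\subsection{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

We express $\cI_1(W-u)$ through the oscillations of integrated Brownian motion. We then count these by a renewal argument, in the spirit of Neveu and Pitman \cite{NP}.

\medskip\noindent\textbf{(1) Oscillation counts.} For a path $F$ and $h>0$, let $K_F(h)$ be the largest $i$ for which there are times $t_0<\dots<t_i$ such that the successive increments of $F$ alternate in sign and have modulus greater than $h$. Adding a monotone piece at one end of the path changes $K_F(h)$ by at most $2$.

Let $f$ be continuous on $[0,A]$, with primitive $F$. We claim that
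\begin{equation}\label{eq:osc}
\Big|\cI_1(f)-\int_0^1K_F(2s)\,ds\Big|\le1 .
\end{equation}
By decomposing $\chi$ into level sets, we may restrict the infimum defining $\cI_s(f)$ to indicators of finite unions of intervals. It is attained by compactness. Let $p(s)$ be the number of jumps of a minimizer $\chi$. The function $s\mapsto\cI_s(f)$ is concave, tends to $0$ at $0$, and has supergradient $p(s)$. Thus $\cI_1(f)=\int_0^1p(s)\,ds$.

Switching $\chi$ between two consecutive jumps saves $2s$ in penalty. By optimality, the increments of $F$ between consecutive jumps therefore alternate in sign and have modulus at least $2s$. So $p(s)\le K_F(h)+1$ for all $h<2s$.

Conversely, $\chi$ cannot vanish throughout an interval over which $F$ rises by more than $2s$, since switching it there would lower the cost. Nor can it equal $1$ throughout an interval over which $F$ falls by more than $2s$. So $p(s)\ge K_F(2s)-1$. As $K_F$ is monotone, these two bounds give \eqref{eq:osc}.

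\medskip\noindent\textbf{(2) A stable process.} Let $\ell^u_t$ be the occupation density of $W$ at level $u$. Let $\varsigma_v=\inf\{t:\ell^0_t>v\}$ and
\[
U_v:=\int_0^{\varsigma_v}W_t\,dt .
\]
It is classical that $U$ is symmetric stable of index $1/3$ \cite{BY}. We derive its normalization. Positive and negative excursions are independent, so $U$ is the difference of two independent copies of the subordinator $\int_0^{\varsigma_v}(W_t)_+\,dt$.

For $p>0$, let $y(u)=\mathrm{Ai}((2p)^{1/3}u_+)/\mathrm{Ai}(0)$, where $\mathrm{Ai}$ is the Airy function. Then $y$ is bounded, $y''=2pu_+y$ away from $0$, and
\[
y'(0-)=0,\qquad y'(0+)=-2ap^{1/3},\qquad a:=\frac{6^{1/3}\Gamma(2/3)}{2\Gamma(1/3)} .
\]
By the It\^o--Tanaka formula, $y(W_t)\exp\big(ap^{1/3}\ell^0_t-p\int_0^t(W_s)_+ds\big)$ is a local martingale. It is bounded up to time $\varsigma_v$. Optional stopping shows that the subordinator has Laplace exponent $ap^{1/3}$. Hence
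\[
\E e^{i\xi U_v}=e^{-c_\star v|\xi|^{1/3}},\qquad c_\star=2a\cos(\pi/6)=\frac{6^{1/3}\pi}{\Gamma(1/3)^2}.
\]

\medskip\noindent\textbf{(3) The mean duration of a rise.} Let $\bar\sigma(h)$ be the mean of $\sigma:=\inf\{v:U_v-\inf_{[0,v]}U>h\}$. We use two exit formulas for $U$ and an interval $(-y,b)$ with $y,b>0$. The mean exit time \cite{Getoor} and the probability of exiting upwards \cite{BGR} are
\[
e(y,b)=\frac{(yb)^{1/6}}{c_\star\Gamma(4/3)},\qquad
q(y,b)=\frac{\Gamma(1/3)}{\Gamma(1/6)^2}\int_0^{y/(y+b)}\big(s(1-s)\big)^{-5/6}ds .
\]
Run successive trials, each lasting until the increment of $U$ since its start leaves $(-y,b)$. Stop at the first upward exit. By Wald's identity, the total duration has mean $e(y,b)/q(y,b)$.

If $b=h+y$, this duration is at least $\sigma$. If $b=h-y$, it is at most $\sigma$. Indeed, each trial starts at a running minimum and stays, until its end, in an interval of length $h$. Letting $y\downarrow0$ in both bounds gives
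\[
\bar\sigma(h)=\frac{\Gamma(1/6)^2}{2c_\star\Gamma(1/3)^2}\,h^{1/3}.
\]
The duplication and reflection formulas give $\Gamma(1/6)^2=2^{-2/3}(3/\pi)\Gamma(1/3)^4$. Consequently,
\begin{equation}\label{eq:gamma}
\int_0^1\frac{ds}{\bar\sigma(2s)}=\frac{3\cdot2^{-1/3}\,c_\star\Gamma(1/3)^2}{\Gamma(1/6)^2}=\frac{12^{1/3}\pi^2}{\Gamma(1/3)^4}=\gamma .
\end{equation}

\medskip\noindent\textbf{(4) Renewal.} Let $\sigma_0=0$ and $\sigma_1=\sigma$. Let $\sigma_2$ be the first time after $\sigma_1$ at which $U$ falls more than $h$ below its supremum since $\sigma_1$. Continue in this way, alternating rises and falls. By the strong Markov property and symmetry, the gaps $\sigma_{i+1}-\sigma_i$ are i.i.d.\ with mean $\bar\sigma(h)$.

The variable $\ell^0_A$ is a stopping time of the time-changed filtration. Let $M(h)$ be the number of $i\ge1$ with $\sigma_i\le\ell^0_A$. Wald's identity gives $\E\sigma_{M(h)+1}=\bar\sigma(h)(\E M(h)+1)$. The overshoot $\sigma_{M(h)+1}-\ell^0_A$ is at most the duration of a fresh rise or fall started at $\ell^0_A$, so its mean lies in $[0,\bar\sigma(h)]$. Thus
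\[
\big|\E M(h)-\E\ell^0_A/\bar\sigma(h)\big|\le1 .
\]

Let $K_U$ be the oscillation count of $U$ on $[0,\ell^0_A]$. Choosing alternately near-minima and near-maxima of $U$ on the intervals $[\sigma_i,\sigma_{i+1}]$ shows that $M(h')\le K_U(h)$ for $h'>h$. If $t_0<t_1<\cdots$ is an alternating sequence for $h$ that starts with a rise, induction gives $\sigma_i\le t_i$. So $K_U(h)\le M(h)+1$. By continuity of $\bar\sigma$, we get $\E K_U(h)=\E\ell^0_A/\bar\sigma(h)+O(1)$.

Let $F$ be the primitive of $W$, and let $d=\varsigma_{\ell^0_A}$ be the first zero of $W$ after $A$. The points of an alternating sequence for $F$ on $[0,d]$ can be moved to local extrema of $F$, which are zeros of $W$. Every zero has the form $\varsigma_v$ or $\varsigma_{v-}$. Hence the oscillation count of $F$ on $[0,d]$ is $K_U(h)$. Since $F$ is monotone on $[A,d]$, its count on $[0,A]$ differs from this by at most $2$. With \eqref{eq:osc} and \eqref{eq:gamma}, we obtain
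\[
\E\,\cI_1(W|_{[0,A]})=\gamma\,\E\ell^0_A+O(1),
\]
where the implied constant is absolute.

\medskip\noindent\textbf{(5) Integration over levels.} If $W$ does not reach $u$ by time $A$, both $\cI_1(W-u)$ and $\ell^u_A$ vanish. Otherwise, the primitive of $W-u$ is monotone until the hitting time. By \eqref{eq:osc} and the strong Markov property,
\[
\big|\E\,\cI_1\big((W-u)|_{[0,A]}\big)-\gamma\,\E\ell^u_A\big|=O\big(\Prob(W\text{ reaches }u\text{ by time }A)\big).
\]
Integrate over $u$. We have $\int\ell^u_A\,du=A$, and the probability integrates to the mean range of $W$ on $[0,A]$, which is $O(\sqrt A)$. Lemma~\ref{lem:coarea} concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

\noindent\textbf{(1) Decomposition.} Put $a=\tau-2H$, $b=\tau+2H$ and $n'=n-4H$. Let $\bar Z'$ be the mean of the observations with indices outside $(a,b]$, and let $C'=\sum_{s\le a}(\bar Z'-Z_s)$. This Gaussian variable has variance $a(n-b)/n'=N_\tau(1+O(\sqrt\varepsilon))$. It is uncorrelated with $\bar Z'$ and with $(Z_s)_{a<s\le b}$. It is therefore independent of the residuals $e_s=Z_s-\bar Z$, $a<s\le b$.

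Since $\sum_{a<s\le b}e_s=n'(\bar Z-\bar Z')$, we have for $a\le t\le b$
\[
C_t=C'+\frac a{n'}\sum_{a<s\le b}e_s-\sum_{a<s\le t}e_s .
\]
Set $G=C'/\sqrt{N_\tau}$. Then
\[
\omega\le\frac2{\sqrt{N_\tau}}\Big(\max_{a\le t\le b}\Big|\sum_{a<s\le t}Z_s\Big|+4H|\bar Z|\Big).
\]
By Doob's inequality, each $L^p$ norm of the right side is $O(\sqrt{H/n})=O(\varepsilon^{1/4})$. Markov's inequality with a large $p$ gives \eqref{eq:tail}.

\medskip\noindent\textbf{(2) Energy.} Let $W$ be a Brownian motion with $W_i=-\sum_{\tau<t\le\tau+i}Z_t$ at integer times $i\le H$. For $v\in[(j-1)s,js)$,
\[
f(v)-C_\tau-W_v=\big(W_{(j-1)s}-W_v\big)+(j-1)s\bar Z+d_j .
\]
This has second moment $O(\delta+H^2/n)=O(\delta)$. By Lemma~\ref{lem:coarea} and Minkowski's inequality,
\[
\Big|\sqrt{\E_0\,\cE_\nu(f)}-\sqrt{\E\,\cE_\nu(W|_{[0,Ms]})}\Big|=O(\sqrt{\delta Ms}).
\]
Brownian scaling gives $\E\,\cE_\nu(W|_{[0,Ms]})=\nu^{4/3}\,\E\,\cE_1(W|_{[0,A]})$ with $A=Ms\,\nu^{-2/3}$. Since $Ms\sim H$ and $\nu^{2/3}\asymp n\varepsilon^{2/3}$, we have $A\to\infty$ and $\delta=o(\nu^{2/3})$. The claim follows from Lemma~\ref{lem:gamma}. \qed

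\end{document}
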